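\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathrm{D}}
\DeclareMathOperator{\prox}{prox}

\title{\LARGE\bf Fresh Random Directions Cost $n^{2/3}$: The Complexity of Incremental Two-Point Methods for Non-Convex Finite Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study zeroth-order methods that seek a stationary point of an average of $n$ smooth functions on $\R^d$ by probing a random component along a random direction. Variance reduction with a Jacobian table has complexity proportional to $n^{2/3}d/\epsilon$, and it has been asked whether SPIDER-type estimators can improve this. We show that the answer depends on the law of the directions. For spherical or Gaussian directions, the minimax number of directional queries in high dimension is $\Theta(nd+n^{2/3}dL\Delta/\epsilon)$. The lower bound holds for all randomized algorithms, with exact answers and unlimited memory. It persists when the algorithm selects the components, unless it concentrates $\Omega(d)$ queries on a single one. For coordinate directions, we give an algorithm with complexity $\tilde O(nd+\sqrt n\,dL\Delta/\epsilon)$. The two standard direction laws are thus separated by a polynomial factor.
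\end{abstract}

\section{Introduction}

Zeroth-order (ZO) methods are used when an objective can be evaluated but not differentiated. This paper concerns the composite finite sum
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ h(x)=f(x)+\psi(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where the $f_i$ are smooth and possibly non-convex, and $\psi$ is a closed convex function with a known proximal operator. A large family of ZO methods~\cite{NS,GL,Duchi} accesses $f_i$ through the two-point quotient
\begin{equation}\label{eq:quotient}
\frac{f_i(x+\beta u)-f_i(x)}{\beta},
\end{equation}
with a newly drawn direction $u$. This direction is usually uniform on the sphere, Gaussian, or uniform over the coordinate vectors. Since analyses mostly use the low moments of $u$, these choices lead to the same rates.

With gradients, SVRG and SAGA reach squared gradient norm $\epsilon$ after $O(n+n^{2/3}/\epsilon)$ component queries~\cite{AH,Reddi}. Recursive estimators~\cite{SARAH,SPIDER,PAGE} improve this to $O(n+\sqrt n/\epsilon)$, which is optimal~\cite{SPIDER,PAGE,Peng}. The exponent $2/3$ therefore looks like a weakness of the older estimators. ZO versions of SPIDER~\cite{SPIDER,Ji} attain the dependence $\sqrt n\,d$, but they sweep through all coordinates of a selected component.

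Zhang and Tang~\cite{ZIVR} avoid such sweeps. Their method, ZIVR, builds on Jacobian sketching~\cite{Gower,SEGA} and corrects a $d\times n$ table one random component--direction pair at a time. It accepts spherical or coordinate directions, and its best non-convex bound is $O(n^{2/3}d/\epsilon)$ for both. They raise two further questions. The first, acceleration, is addressed in~\cite{AIVR}. The second is whether biased estimators in the style of SPIDER can improve the non-convex rate of such incremental methods.

Existing lower bounds do not answer the second question. Those for smooth non-convex finite sums stop at $\sqrt n$. The ZO bounds of~\cite{Duchi,Kerger,Zhang,Peng2} concern stochastic objectives or a single function. Those of~\cite{Arjevani17,ADJL} hide the sampled index from the algorithm.

\begin{table}[ht]
\centering\small
\caption{Leading term of the complexity for smooth non-convex finite sums.}\label{tb:compare}
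\begin{tabular}{llll}
\toprule
& Components & Directions & Complexity\\
\midrule
SPIDER-SZO~\cite{SPIDER} & selected & full coordinate sweeps & $O(\sqrt n\,d/\epsilon)$\\
ZIVR, batch size $1$~\cite{ZIVR} & random & spherical or coordinate & $O(nd^{3/2}/\epsilon)$\\
ZIVR, best batch size~\cite{ZIVR} & random & spherical or coordinate & $O(n^{2/3}d/\epsilon)$\\
\midrule
Every algorithm (Theorem~\ref{th:lower}) & random or cyclic & spherical & $\Omega(n^{2/3}d/\epsilon)$\\
Algorithm 2 (Theorem~\ref{th:coord}) & random & coordinate & $\tilde O(\sqrt n\,d/\epsilon)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Main Contributions}

Table~\ref{tb:compare} summarizes the results.
\begin{enumerate}
\item We prove that with fresh spherical directions the rate $n^{2/3}d/\epsilon$ is optimal up to a constant. No estimator, biased or unbiased, improves it. To our knowledge, this is the first information-theoretic lower bound with the exponent $2/3$ of SVRG and SAGA for this function class.
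\item The bound shows that bursts of queries are necessary. A method that reaches $\sqrt n\,d/\epsilon$ with fresh spherical directions must spend $\Omega(d)$ out of some $O(n^{3/4}d)$ consecutive queries on one component.
\item With random coordinate directions, we obtain $\tilde O(\sqrt n\,d/\epsilon)$ for composite problems, although the algorithm controls neither the component nor the direction.
\end{enumerate}

The exponent has a short explanation. Normalize the smoothness and the target gradient norm to one. At a cost of $\tau$ in function value, the objective can force the algorithm to travel a distance $\tau$. During this trip each component gradient can change by an unknown vector of length $\tau$, while their average barely changes. The objective then poses $\tau$ consecutive searches for hidden directions. The algorithm must either relearn the Jacobian with $nd$ queries, or perform each search under noise of size $\tau$ with $\tau^2d$ queries. The two costs balance at $\tau=n^{1/3}$.

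We use hidden chains and soft projections in the tradition of~\cite{WS,CDHS,ACD}. Two further ingredients make the explanation rigorous. A shared block of variables makes every search require $\Omega(d)$ bits. A Gaussian field with infinitely many scales switches the noise on without giving the algorithm a way to measure it selectively.

\paragraph{Notations.} We write $[k]=\{1,\dots,k\}$, and $\|\cdot\|$ for the Euclidean or operator norm. The Jacobian $\nabla F(x)\in\R^{d\times n}$ has columns $\nabla f_i(x)$. Derivatives of maps are denoted by $\D$. The letters $c,C$ denote positive absolute constants that may change between occurrences; numbered constants are fixed.

\section{Problem Formulation}

\begin{assumption}\label{as:smooth}
Each $\nabla f_i$ is $L$-Lipschitz on $\R^d$, and $h(0)-\inf h\le\Delta$.
\end{assumption}

Let $\mathfrak g_\alpha(x)=\alpha^{-1}\big(x-\prox_{\alpha\psi}(x-\alpha\nabla f(x))\big)$, where $\alpha$ is the step size. A point is \emph{$\epsilon$-accurate} if $\|\mathfrak g_\alpha(x)\|^2\le\epsilon$. Our hard instances have $\psi=0$, so that $\mathfrak g_\alpha=\nabla f$. Throughout,
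\[
Q=L\Delta/\epsilon .
\]

A \emph{query} consists of a component $i$, a point $x$ and a unit vector $u$. Its answer is a number $o$ with
\[
|o-\langle\nabla f_i(x),u\rangle|\le\eta .
\]
The quotient~\eqref{eq:quotient} supplies such an answer with $\eta=L\beta/2$. Our algorithms tolerate $\eta>0$, and our lower bound holds for $\eta=0$. The lower bound thus covers methods that use~\eqref{eq:quotient} as an approximate directional derivative. It does not cover other uses of the raw function values. Some restriction of this kind is needed, because values at freely chosen points can implement coordinate sweeps.

We consider two classes of algorithms. Both may be randomized, see all indices and directions, and use unlimited memory and computation.
\begin{itemize}
\item An \emph{incremental algorithm} submits $x$. Then $i$ and $u$ are drawn independently of each other and of the past. The index is uniform on $[n]$. The direction is uniform on the unit sphere (\emph{spherical}) or on the standard basis (\emph{coordinate}).
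\item A \emph{fresh-direction algorithm} works in rounds. It selects a point $x$ and a nonempty set $\mathcal I\subseteq[n]$. A spherical direction $u$ is then drawn independently of the past, and the queries $(i,x,u)$, $i\in\mathcal I$, are answered. They count as $|\mathcal I|$ consecutive queries.
\end{itemize}
The second class contains the incremental algorithms with spherical directions. It also contains mini-batch methods that share one direction within a batch.

\begin{definition}
Let $1\le N\le n$. A run is \emph{$N$-spread} if no component is queried more than $2c_0d$ times in any stretch of at most $c_0Nd$ consecutive queries. Here $c_0$ is the absolute constant of Lemma~\ref{lm:gram}.
\end{definition}

Every run is $1$-spread. Cyclic and reshuffled orders are $n$-spread once $c_0d\ge2$. By Chernoff's bound, $T$ independent uniform indices are $n$-spread except with probability at most $nTe^{-c_0d/3}$.

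\section{Algorithms}

Both algorithms are incremental. They start at $x_0=0$, iterate
\begin{equation}\label{eq:step}
x_{k+1}=\prox_{\alpha\psi}(x_k-\alpha g_k),\qquad 0\le k<K,
\end{equation}
and return a uniformly random point $\hat x$ among $x_0,\dots,x_{K-1}$. They differ in the estimator $g_k$.

\subsection{Spherical Directions}

The first algorithm is ZIVR~\cite{ZIVR} with independent draws. We include it to have a matching upper bound in exactly our model. A \emph{table update at $x$} makes one query $(i,x,u)$ and replaces column $i$ of the table $J\in\R^{d\times n}$ by $J^{(i)}+(o-\langle J^{(i)},u\rangle)u$.

\paragraph{Algorithm 1.} Let $R=\lceil n^{2/3}\rceil d$. Obtain $J_0$ from the zero matrix by $T_0$ table updates at $x_0$. At iteration $k$:
\begin{enumerate}
\item Make $R$ queries at $x_k$ and set
$g_k=\frac1nJ_k\mathbf 1+\frac dR\sum_{t=1}^R\big(o_t-\langle J_k^{(i_t)},u_t\rangle\big)u_t$.
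\item Obtain $J_{k+1}$ from $J_k$ by $R$ table updates at $x_k$, and take the step~\eqref{eq:step}.
\end{enumerate}

\subsection{Coordinate Directions}

Now there are only $nd$ pairs $(i,u)$, so pairs recur by chance long before all of them have been seen. Each recurrence measures a gradient difference. We arrange these differences dyadically, as in nested and tree-based variance reduction~\cite{SNVRG,Asi}.

Let $j_*=\lfloor\log_4n\rfloor$. For $0\le j<j_*$, the routine $\mathrm{Diff}_j(x,x')$ has three steps.
\begin{enumerate}
\item Query at $x'$ until $2^{j_*+j}d$ distinct pairs have appeared, storing one answer $o'$ for each.
\item Query at $x$ until $4^jd$ of the draws, counted with repetition, are stored pairs.
\item Return the average of $d(o-o')u$ over these $4^jd$ draws.
\end{enumerate}

\paragraph{Algorithm 2.} If $2^{j_*}$ divides $k$, query at $x_k$ until all $nd$ pairs have appeared, and let $g_k=\frac1n\sum o\,u$, with one answer per pair. Otherwise let $2^j$ be the largest power of two dividing $k$, and set
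\[
g_k=g_{k-2^j}+\mathrm{Diff}_j(x_k,x_{k-2^j}).
\]
Then take the step~\eqref{eq:step}.

\section{Main Results}

The proofs of the following statements are given in Section~\ref{sec:analysis}.

\subsection{Spherical Directions}

\begin{theorem}\label{th:lower}
There are absolute constants $c,C>0$ with the following property. Let $1\le N\le n$, $Q\ge CN^{1/3}$ and $d\ge CQ\ln(2nd)$. For every fresh-direction algorithm that makes at most
\[
T\le c\,N^{2/3}d\,\frac{L\Delta}{\epsilon}
\]
queries, there is an instance satisfying Assumption~\ref{as:smooth}, with $\psi=0$ and $\eta=0$, on which
\[
\Pr\big[\text{the run is $N$-spread and its output is $\epsilon$-accurate}\big]\le\tfrac18 .
\]
\end{theorem}

Taking $N=n$ covers random, cyclic and reshuffled orders. Taking $N$ to be a large multiple of $n^{3/4}$ gives the statement about bursts in the introduction.

\begin{theorem}\label{th:sphere}
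Suppose Assumption~\ref{as:smooth} holds, $\frac1n\sum_i\|\nabla f_i(0)\|^2\le G^2$, and $\eta\le\sqrt\epsilon/(24d)$. Run Algorithm 1 with $\alpha=1/(28L)$, $K=\lceil476Q\rceil$ and $T_0=\lceil nd\ln(1+224G^2/\epsilon)\rceil$. Then $\E\|\mathfrak g_\alpha(\hat x)\|^2\le\epsilon$, and the number of queries is $T_0+2RK$.
\end{theorem}

\begin{corollary}\label{co:minimax}
Let $Q\ge C$, $d\ge CQ\ln(2nd)$ and $\eta=0$. The least number of queries with which an incremental algorithm with spherical directions finds an $\epsilon$-accurate point with probability at least $1/2$, on every instance satisfying Assumption~\ref{as:smooth}, is
\[
\Theta\!\left(nd+n^{2/3}d\,\frac{L\Delta}{\epsilon}\right).
\]
\end{corollary}

\subsection{Coordinate Directions}

\begin{theorem}\label{th:coord}
Suppose Assumption~\ref{as:smooth} holds and $\eta\le\sqrt\epsilon/(6(2j_*+1)d)$. Run Algorithm 2 with $\alpha=1/(8L\sqrt{j_*+1})$ and $K=\lceil136\sqrt{j_*+1}\,Q\rceil$. Then $\E\|\mathfrak g_\alpha(\hat x)\|^2\le\epsilon$, and the expected number of queries is
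\[
O\!\left(\Big(nd+\sqrt{n\ln(2n)}\;d\,\frac{L\Delta}{\epsilon}\Big)\ln(2nd)\right).
\]
\end{theorem}

In the range of Corollary~\ref{co:minimax} with $Q\ge\sqrt n$, coordinate directions are therefore better than spherical ones by a factor of at least $n^{1/6}$, up to logarithms.

\section{Complexity Analysis}\label{sec:analysis}

We begin with three auxiliary lemmas, proved in Appendix~\ref{app:aux}. The first gives a partition of unity whose smoothness does not depend on the number of parts.

\begin{lemma}\label{lm:select}
Let $\vartheta_1,\dots,\vartheta_M$ be functions of disjoint blocks of variables, with $\|\nabla\vartheta_j\|\le\gamma$ and $\|\nabla^2\vartheta_j\|\le\gamma^2$. Put $\vartheta_{M+1}=0$ and $\chi_k=\cos^2\vartheta_k\prod_{j<k}\sin^2\vartheta_j$ for $k\in[M+1]$. Then $\sum_k\chi_k=1$, and for every unit vector $r$,
\[
\sum_k|\D\chi_k[r]|\le2\gamma,\qquad\sum_k|\D^2\chi_k[r,r]|\le6\gamma^2 .
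\]
\end{lemma}

The noise must vanish until the algorithm reaches a hidden region. Multiplying a random function by a cutoff would not suffice. Near the edge of the cutoff, a directional derivative would essentially reveal the random function's value at a chosen point, and the algorithm could use such values to cancel the noise. The next lemma gives a field whose gradient is nearly isotropic wherever it is nonzero.

\begin{lemma}\label{lm:field}
For every $d_0\ge1$ there are a $C^2$ map $\Phi:\R\times\R^{d_0}\to\ell^2$ and a function $\lambda$ such that:
\begin{enumerate}
\item[(a)] $\Phi(\theta,w)=0$ for $\theta\le0$, $\lambda(\theta)>0$ for $\theta>0$, and $\lambda(\theta)\ge1$ for $\theta\ge1$.
\item[(b)] $\lambda(\theta)^2\|r\|^2\le\|\D\Phi(\theta,w)[(r_0,r)]\|^2\le\lambda(\theta)^2(\|r\|^2+1024r_0^2)$.
\item[(c)] Let $b$ have independent standard Gaussian entries. On the ball of radius $3$, the field $\xi=d_0^{-1/2}\langle b,\Phi\rangle$ is almost surely $C^2$ and can be differentiated termwise. With probability at least $1-e^{-d_0}$, all of $|\xi|$, $\|\nabla\xi\|$ and $\|\nabla^2\xi\|$ are at most $C$ on that ball.
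\end{enumerate}
\end{lemma}

The third lemma says that adaptive measurements of such a field remain well conditioned. It fails for coordinate directions, which can repeat.

\begin{lemma}\label{lm:gram}
For every $C_1\ge1$ there is $c_0>0$ such that the following holds for all sufficiently large $d$ and $d/2\le d_0\le d$. Let $m\le2c_0d$. For $t\in[m]$, let $u_t\sim\mathcal N(0,I_d)$ be independent of the past, and let $q_t=B_tu_t$, where $B_t:\R^d\to\ell^2$ is a linear map determined by the past. Suppose that
\begin{equation}\label{eq:iso}
\|u^y\|^2/d_0\le\|B_tu\|^2\le C_1\|u\|^2/d_0\quad\text{for all }u,
\end{equation}
where $u^y$ consists of the first $d_0$ entries of $u$. Then the Gram matrix of $q_1,\dots,q_m$ is $\succeq I/4$ with probability at least $1-e^{-c_0d}$.
\end{lemma}

We use this lemma with the absolute constant $C_1$ that arises in~\eqref{eq:measure} below. This fixes $c_0$.

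\subsection{Analysis for the Lower Bound}

We may take $u\sim\mathcal N(0,I_d)$, since normalizing $u$ and the answer gives a spherical query. We first construct an instance with constant smoothness and accuracy, and rescale it at the end.

\paragraph{The chain.} Let $\tau=\lceil2000N^{1/3}\rceil$ and $M=P\tau$, where the integer $P\ge1$ will be chosen with $M\le Q$. Split the variables as
\[
x=(y,z_1,\dots,z_M),\qquad z_k\in\R^{d_1},\quad d_1=\lfloor d/(2M)\rfloor,\qquad y\in\R^{d_0},\quad d_0\ge d/2 .
\]
The indices $k\in[M]$ are \emph{links}, grouped into $P$ consecutive \emph{segments} of $\tau$ links each. The first link $k(a)=(a-1)\tau+1$ of segment $a$ is \emph{long} and has length $\tau_k=2\tau$. All other links are \emph{ordinary} and have $\tau_k=1$.

Fix a smooth nondecreasing function $\Gamma$ with $\Gamma=0$ on $(-\infty,0]$, $\Gamma=1$ on $[1,\infty)$ and $\Gamma'\le2$. For a unit vector $e$, define
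\[
s(z)=\sqrt{1+\|z\|^2},\qquad\varrho_e(z)=\frac{\langle e,z\rangle}{s(z)},\qquad p_e(z)=2\langle e,z\rangle-s(z).
\]
Note that $p_e(z)>0$ exactly when $\varrho_e(z)>1/2$. If $e$ is uniform on the unit sphere of $\R^m$, the spherical cap bound gives
\begin{equation}\label{eq:cap}
\Pr[p_e(z)>0]\le e^{-m/8}\quad\text{for every fixed }z.
\end{equation}

Draw independent uniform unit vectors $v_k\in\R^{d_0}$ and $e_k\in\R^{d_1}$, and write $p_k=p_{e_k}(z_k)$. Let $\chi_k$ be given by Lemma~\ref{lm:select} with $\vartheta_k=\frac\pi2\Gamma(p_k-\tau_k)$. Define
\begin{align*}
\Lambda_k(p)&=\int_0^p\big(\Gamma(w)-\Gamma(w-\tau_k-1)\big)\,dw,\qquad\zeta(y)=1-\Gamma\big(s(y)/1000-1\big),\\
H_k(x)&=16\,\zeta(y)\Big[1+\varrho_{v_k}(y)+\Gamma\big(p_{v_k}(y)\big)\big(1+\varrho_{e_k}(z_k)\big)\Big],\\
W(x)&=s(y)+\sum_{k=1}^M\Big(s(z_k)-A\Lambda_k(p_k)-\chi_kH_k\Big).
\end{align*}
The weights $\chi_k$ select the first unfinished link. Its term $H_k$ draws $y$ toward $v_k$, and reveals $e_k$ only when $y$ is aligned with $v_k$. The term $\Lambda_k$ then carries $z_k$ to the end of the link, which frees $y$ for the next one. The following lemma is proved in Appendix~\ref{app:chain}.

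\begin{lemma}\label{lm:chain}
For a suitable absolute constant $A$ and all choices of the unit vectors:
\begin{enumerate}
\item[(a)] $\|\nabla^2W\|\le C$, $W(0)-\inf W\le CM$, and $\|\nabla(\chi_kH_k)\|\le C$.
\item[(b)] $\|\nabla W(x)\|\ge2/5$ whenever $p_M\le0$.
\end{enumerate}
\end{lemma}

\paragraph{The masks.} For $a\in[P]$, let $\tilde\vartheta_a=\frac\pi2\Gamma(p_{k(a)}/\tau-1)$, and let $\tilde\vartheta_{P+1}=0$. Put
\[
\tilde\chi_a=\cos^2\tilde\vartheta_{a+1}\prod_{a'\le a}\sin^2\tilde\vartheta_{a'},\qquad\theta_a(x)=4\tilde\chi_a-2-\|y\|^2/\tau^2 .
\]
Take independent copies $\xi_{a,i}=d_0^{-1/2}\langle b_{a,i},\Phi\rangle$ of the field in Lemma~\ref{lm:field}. For a small absolute constant $\delta$, the components are
\begin{equation}\label{eq:instance}
f_i=W+\sum_{a=1}^Pm_{a,i},\qquad m_{a,i}(x)=\delta\tau^2\,\xi_{a,i}\big(\theta_a(x),y/\tau\big).
\end{equation}

Since $\sum_a\tilde\chi_a\le1$, the sets $\{\theta_a>0\}$ are disjoint. On $\{\theta_a\ge0\}$ we have $\theta_a\le2$ and $\|y/\tau\|^2\le2$, so the argument of $\xi_{a,i}$ lies inside the ball of radius $3$. Where $\tilde\vartheta_a$ varies, $s(z_{k(a)})\ge p_{k(a)}\ge\tau$, and hence $\|\nabla^2p_{k(a)}\|\le1/s(z_{k(a)})\le1/\tau$. Lemma~\ref{lm:select} thus applies with $\gamma=C/\tau$ and yields
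\begin{equation}\label{eq:theta}
\|\nabla\theta_a\|\le C/\tau,\qquad\|\nabla^2\theta_a\|\le C/\tau^2\qquad\text{on }\{\theta_a\ge0\}.
\end{equation}

Call the instance \emph{valid} if the bounds in Lemma~\ref{lm:field}(c) hold for every $\xi_{a,i}$ and every $n^{-1/2}\sum_i\xi_{a,i}$. All these fields have the same law. On a valid instance, the masks have Hessians of norm at most $C\delta$, and
\[
\|\nabla(f-W)\|\le C\delta\tau/\sqrt n,\qquad|f-W|\le C\delta\tau^2/\sqrt n .
\]
As $\tau\le2001\sqrt n$, we can fix $\delta$ so that these two bounds are at most $1/20$ and $\tau$. By Lemma~\ref{lm:chain}, there is an absolute constant $C_2\ge1$ such that valid instances satisfy
\begin{equation}\label{eq:valid}
\|\nabla^2f_i\|\le C_2,\qquad f(0)-\inf f\le C_2M,\qquad\|\nabla f(x)\|>\tfrac13\ \text{ if }p_M\le0 .
\end{equation}

\paragraph{The ideal run.} Let $f_i^{[k]}$ be obtained from~\eqref{eq:instance} by replacing $p_j$ with $0$ for all $j\ge k$. The bound~\eqref{eq:theta} and the last bound in Lemma~\ref{lm:chain}(a) survive this truncation, because Lemma~\ref{lm:select} allows constant angles.

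The \emph{ideal run} of an algorithm passes through phases $1,\dots,M$. In phase $k$, queries are answered using $f_i^{[k]}$. The phase ends with its first query at which $p_{v_k}(y)>0$. The run stops when phase $M$ ends or the algorithm stops. In this run, $\theta_a$ and $\chi_k$ denote the truncated functions of the current phase.

Query $t$ is a \emph{measurement of $(a,i)$} if $i_t=i$ and $\theta_a(x_t)>0$. With $\lambda_t=\lambda(\theta_a(x_t))$, the mask $m_{a,i}$ then contributes
\begin{equation}\label{eq:measure}
\delta\tau\lambda_t\langle b_{a,i},q_t\rangle,\qquad
q_t=\frac{\D\Phi(\theta_a(x_t),y_t/\tau)\big[(\tau\langle\nabla\theta_a(x_t),u_t\rangle,\,u_t^y)\big]}{\lambda_t\sqrt{d_0}},
\end{equation}
to the answer. By Lemma~\ref{lm:field}(b) and~\eqref{eq:theta}, the map $u_t\mapsto q_t$ satisfies~\eqref{eq:iso} for an absolute constant $C_1$. Call time $t$ \emph{$a$-regular} if, for every $i$, the vectors $q$ of the measurements of $(a,i)$ up to time $t$ have Gram matrix $\succeq I/4$.

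Let $\ell=c_1Nd/\tau$, where $c_1\le c_0$ is a small absolute constant. The next lemma, proved in Appendix~\ref{app:link}, bounds the speed of a single search.

\begin{lemma}\label{lm:link}
Let $k$ be an ordinary link of segment $a$. Let $\mathcal E_k$ be the event that phase $k$ ends at an $a$-regular time and contains at most $\ell$ queries. Under the hypotheses of Theorem~\ref{th:lower}, $\Pr[\mathcal E_k]\le1/40$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Take $P=\lfloor Q/(9C_2^2\tau)\rfloor$. Then $P\ge1$ and $Q/(18C_2^2)\le M\le Q$. Choose $c$ so that $T<\ell M/4$ and $T\le nd^2$. We draw the instance~\eqref{eq:instance} without conditioning on validity, and regard the output as one more query point. Consider four bad events.

\emph{(i) The instance is not valid.} This has probability at most $P(n+1)e^{-d_0}$.

\emph{(ii) For some $k$, a query point in a phase $\le k$ of the ideal run has $p_k>0$.} The functions $f_i^{[j]}$ with $j<k$ do not involve $e_k$. The gradient of $f_i^{[k]}$ involves $e_k$ only where $p_{v_k}(y)>0$, and such a query ends phase $k$. So the query points up to the end of phase $k$ are independent of $e_k$. By~\eqref{eq:cap}, this event has probability at most $M(T+1)e^{-d_1/8}$.

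\emph{(iii) For some $(a,i)$, the first $\lfloor2c_0d\rfloor$ measurements, or all of them if there are fewer, have a Gram matrix that is not $\succeq I/4$.} Each round queries $i$ at most once. The map $u_t\mapsto q_t$ is determined by the instance, the algorithm's coins and the earlier rounds. We can therefore apply Lemma~\ref{lm:gram}, padding the sequence with independent Gaussian vectors if needed. The probability is at most $Pne^{-c_0d}$.

\emph{(iv) $\mathcal E_k$ occurs for more than half of the ordinary links.} By Lemma~\ref{lm:link} and Markov's inequality, this has probability at most $1/20$.

The assumption on $d$ makes the first three probabilities sum to at most $1/50$. Suppose no bad event occurs and the real run is $N$-spread. Where $p_j\le0$, the terms $\Lambda_j(p_j)$ and the angles built from $p_j$ vanish together with their gradients. By (ii), the real and ideal runs therefore coincide until the ideal run stops.

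We claim that phase $M$ does not end within $T$ queries. Suppose it does. Let $n_a$ be the number of ordinary links of segment $a$ for which $\mathcal E_k$ fails. The ordinary phases of this segment contain at least $n_a\ell$ queries in total, by the following two cases.
\begin{itemize}
\item If they contain more than $c_0Nd$ queries, use $c_0Nd\ge\tau\ell\ge n_a\ell$.
\item Otherwise each component is queried at most $2c_0d$ times during them. No measurement of $(a,i)$ precedes them, because $\tilde\chi_a=0$ in phases $\le k(a)$. By (iii), all times in the segment are $a$-regular. Each of the $n_a$ phases then has more than $\ell$ queries.
\end{itemize}
There are at least $M/2$ ordinary links, so (iv) gives $\sum_an_a\ge M/4$. Thus $T\ge\ell M/4$, a contradiction.

The output consequently belongs to a phase $\le M$. By (ii) it has $p_M\le0$, and by~\eqref{eq:valid} its gradient norm exceeds $1/3$. Conditionally on validity, a spread run has an output with gradient norm at most $1/3$ with probability at most $0.07/0.98<1/8$. Some fixed valid instance satisfies the same bound.

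Finally, replace each $f_i$ by $x\mapsto(9C_2\epsilon/L)\,f_i\big(Lx/(3C_2\sqrt\epsilon)\big)$. Queries to the two instances simulate each other. The new components are $L$-smooth, the initial gap is at most $9C_2^2M\epsilon/L\le\Delta$, and the threshold $1/3$ becomes $\sqrt\epsilon$.
\end{proof}

\subsection{Analysis for the Upper Bounds}

Write $S_k=\E\|x_{k+1}-x_k\|^2$. Both theorems rest on a standard descent estimate (compare~\cite{Reddi,ZIVR}), proved in Appendix~\ref{app:descent}.

\begin{lemma}\label{lm:descent}
Let $\bar L\ge L$ and $\alpha=1/(4\bar L)$. If $\sum_{k<K}\E\|g_k-\nabla f(x_k)\|^2\le\bar L^2\sum_{k<K}S_k+K\nu$, then
$\E\|\mathfrak g_\alpha(\hat x)\|^2\le34\bar L\Delta/K+7\nu$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:sphere}]
Let $V_k=\frac1n\E\|J_k-\nabla F(x_k)\|_F^2$ and $\pi_0=R/(nd)\in[n^{-1/3},1]$. In expectation, a table update at $x$ multiplies $\|J-\nabla F(x)\|_F^2$ by $1-1/(nd)$ and adds at most $\eta^2$. Hence $V_0\le\epsilon/224+d\eta^2$. Young's inequality gives
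\begin{align*}
V_{k+1}&\le(1+\tfrac{\pi_0}4)\big[(1-\tfrac{\pi_0}2)V_k+\pi_0d\eta^2\big]+(1+\tfrac4{\pi_0})L^2S_k\\
&\le(1-\tfrac{\pi_0}4)V_k+\tfrac54\pi_0d\eta^2+\tfrac5{\pi_0}L^2S_k .
\end{align*}
Therefore $\sum_kV_k\le4V_0/\pi_0+5Kd\eta^2+20\pi_0^{-2}L^2\sum_kS_k$.

With exact answers, $g_k$ is unbiased with mean squared error at most $(d/R)V_k\le\pi_0^2V_k$. Oracle errors move it by at most $d\eta$. Thus
\[
\sum_k\E\|g_k-\nabla f(x_k)\|^2\le40L^2\sum_kS_k+8V_0+12Kd^2\eta^2 .
\]
Apply Lemma~\ref{lm:descent} with $\bar L=7L$ and $\nu=\epsilon/28+20d^2\eta^2\le\epsilon/14$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:minimax}]
When $\eta=0$, any $d$ spherical queries to a component at one point almost surely determine its gradient there. By Chernoff's bound we can thus obtain $J_0=\nabla F(0)$ with $O(n(d+\ln n))=O(nd)$ expected queries. Run Algorithm 1 from this table with accuracy $\epsilon/4$, and stop it at four times its expected cost. Markov's inequality gives the upper bound.

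If $Q\ge Cn^{1/3}$, the lower bound follows from Theorem~\ref{th:lower} with $N=n$, since the run is $n$-spread with probability at least $7/8$. For smaller $Q$ it suffices to show that $nd/2$ queries are too few. Take $f_i(x)=\frac L2\|x\|^2+\langle b_i,x\rangle$ with independent $b_i\sim\mathcal N(0,\frac{8n\epsilon}dI)$, and let $\bar b$ be their mean. The gap $\|\bar b\|^2/(2L)$ is at most $\Delta$ with probability $1-O(1/d)$.

Given the transcript, $\bar b$ is Gaussian with covariance $\frac{8\epsilon}{nd}\sum_i\Pi_i$. Here $\Pi_i$ projects onto the orthogonal complement of the directions queried for component $i$. This matrix has trace at least $4\epsilon$ and norm at most $8\epsilon/d$. By the inequalities of Anderson and Chebyshev, $\Pr[\|L\hat x+\bar b\|^2\le\epsilon]=O(1/d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:coord}]
For a uniform pair $(i,u)$, the vector $d\langle\nabla f_i(x)-\nabla f_i(x'),u\rangle u$ has mean $\nabla f(x)-\nabla f(x')$ and second moment at most $dL^2\|x-x'\|^2$. In $\mathrm{Diff}_j$, the stored pairs form a uniform subset of size at least $4^jd$, and the accepted draws are independent and uniform in it. With exact answers, $\mathrm{Diff}_j$ is therefore unbiased with variance at most $2\cdot4^{-j}L^2\|x-x'\|^2$.

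Let $\tilde g_k$ be computed from exact answers at the actual iterates, with the same draws. Its error is a sum of errors of calls to $\mathrm{Diff}$, and these are martingale differences. A call of level $j$ at iteration $k$ enters at most $2^j$ estimators. Also $\E\|x_k-x_{k-2^j}\|^2\le2^j\sum_{k-2^j\le l<k}S_l$, and these intervals are disjoint within each level. Hence
\[
\sum_k\E\|\tilde g_k-\nabla f(x_k)\|^2\le2j_*L^2\sum_kS_k .
\]
Moreover $\|g_k-\tilde g_k\|\le(2j_*+1)d\eta$. Lemma~\ref{lm:descent} applies with $\bar L=2L\sqrt{j_*+1}$ and $\nu=\epsilon/18$.

A call of level $j$ stores at most $nd/2$ pairs. Its expected cost is thus at most $2\cdot2^{j_*+j}d+nd\,2^{j-j_*}\le3nd\,2^{j-j_*}$. An epoch of $2^{j_*}\ge\sqrt n/2$ iterations contains $2^{j_*-j-1}$ such calls. It also contains one full collection, of expected cost at most $nd(1+\ln(nd))$. Each epoch costs $O(nd\ln(2nd))$, and there are at most $1+2K/\sqrt n$ epochs.
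\end{proof}

\section{Conclusion}

For incremental methods with spherical directions, the $n^{2/3}d/\epsilon$ rate of the Jacobian table is optimal in high dimension. Coordinate directions escape this bound because the same measurement recurs by chance. An incremental method with the SPIDER rate therefore exists, and it requires a suitable direction law as well as a different estimator.

Two questions remain. Our lower bound treats the two-point quotient as a directional derivative, and we have not extended it to algorithms that exploit the exact quotient at a finite radius. We also have not determined whether the logarithms in Theorem~\ref{th:coord} are needed.

\appendix

\section{Proofs of Lemmas~\ref{lm:select}, \ref{lm:field} and~\ref{lm:gram}}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lm:select}]
Consider the unit vector $\Psi=\bigotimes_{j\le M}(\cos\vartheta_j,\sin\vartheta_j)$. Grouping its coordinates by the position of their first cosine gives $\chi_k=\|\Pi_k\Psi\|^2$, for orthogonal projections $\Pi_k$ that sum to the identity.

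Let primes denote derivatives along $r$. As the blocks are disjoint, $\|\vartheta'\|\le\gamma$ and $\|\vartheta''\|\le\gamma^2$. Let $\Psi_j$ and $\Psi_{jl}$ be obtained from $\Psi$ by rotating the indicated factors through a right angle. Together with $\Psi$ they are orthonormal, and
\[
\Psi'=\sum_j\vartheta_j'\Psi_j,\qquad\Psi''=-\|\vartheta'\|^2\Psi+\sum_j\vartheta_j''\Psi_j+2\sum_{j<l}\vartheta_j'\vartheta_l'\Psi_{jl}.
\]
So $\|\Psi'\|\le\gamma$ and $\|\Psi''\|\le2\gamma^2$. By Cauchy--Schwarz, $\sum_k|\chi_k'|\le2\|\Psi'\|$ and $\sum_k|\chi_k''|\le2\|\Psi'\|^2+2\|\Psi''\|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:field}]
Define the feature map
\[
\varphi(w)=2^{-d_0/2}\big(\cos\langle\omega,w\rangle,\ \sin\langle\omega,w\rangle\big)_{\omega\in\{\pm1\}^{d_0}}.
\]
It satisfies $\|\varphi\|=1$, $\|\D\varphi[r]\|=\|r\|$ and $\langle\varphi,\D\varphi[r]\rangle=0$. For $l\le3$, the inequalities of H\"older and Khintchine give
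\[
\|\D^l\varphi[r_1,\dots,r_l]\|^2=\E_\omega\prod_{m\le l}\langle\omega,r_m\rangle^2\le15\prod_{m\le l}\|r_m\|^2 .
\]
Let $\Phi=(\Phi_j)_{j\ge0}$, where
\[
\Phi_j(\theta,w)=16^{-j}\,\Gamma(2^{j+1}\theta-1)\,\varphi(2^jw).
\]
The derivatives of $\Phi_j$ up to order three have norm at most $C2^{-j}$. Furthermore $\|\D\Phi[(r_0,r)]\|^2=\lambda^2\|r\|^2+\mu^2r_0^2$, where
\[
\lambda^2=\sum_j64^{-j}\Gamma(2^{j+1}\theta-1)^2,\qquad\mu^2=4\sum_j64^{-j}\Gamma'(2^{j+1}\theta-1)^2 .
\]
Part (a) is immediate. The $j$th term of $\mu^2$ can be nonzero only for $\theta\in(2^{-j-1},2^{-j})$. There $\mu\le4\cdot8^{-j}$, while the term $j+1$ of $\lambda^2$ gives $\lambda\ge8^{-j-1}$. So $\mu\le32\lambda$, which proves (b).

For (c), let $b_j$ be the block of $b$ corresponding to $\Phi_j$. Let $Z_j$ be the supremum of $d_0^{-1/2}|\langle b_j,\D^2\Phi_j(X)[r,r]\rangle|$ over $\|X\|\le3$ and $\|r\|\le1$. The underlying Gaussian process vanishes at $r=0$. It is $C2^{-j}d_0^{-1/2}$-Lipschitz in $L^2$ as a function of $(X,r)\in\R^{2d_0+2}$. The Sudakov--Fernique comparison with a linear process gives $\E Z_j\le C2^{-j}$.

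Each $\Phi_j$ vanishes near the origin, so the series for $\xi$ converges almost surely in $C^2$ on the ball. Its value, gradient and Hessian are bounded there by $C\sum_jZ_j$. This sum is a $Cd_0^{-1/2}$-Lipschitz function of $b$, and Gaussian concentration completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:gram}]
By~\eqref{eq:iso} and chi-square tail bounds, the event
\[
\mathcal A=\{1/2\le\|q_t\|^2\le4C_1\text{ for all }t\}
\]
fails with probability at most $2me^{-d_0/16}$. Let $O$ be the off-diagonal part of the Gram matrix. Fix a unit vector $w\in\R^m$, and define
\[
Y_t=\sum_{l\le t}w_lq_l,\qquad X_t=2\sum_{l\le t}w_l\langle Y_{l-1},q_l\rangle\,\mathbf 1\{\|Y_{l-1}\|^2\le4C_1+1\}.
\]
The martingale $X$ has conditionally Gaussian increments, whose variances sum to at most $4C_1(4C_1+1)/d_0$. Thus $\max_t|X_t|\le1/8$ except with probability $2e^{-\kappa d}$, where $\kappa>0$ depends only on $C_1$.

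On this event and $\mathcal A$, induction gives $\|Y_t\|^2=\sum_{l\le t}w_l^2\|q_l\|^2+X_t\le4C_1+1/8$. Hence $|w^\top Ow|=|X_m|\le1/8$. A union bound over a $1/4$-net of size $9^m$ gives $\|O\|\le1/4$, so the Gram matrix is $\succeq I/4$. The total failure probability is at most $2me^{-d_0/16}+2\cdot9^me^{-\kappa d}$. This is at most $e^{-c_0d}$ for small $c_0$ and large $d$.
\end{proof}

\section{Proof of Lemma~\ref{lm:chain}}\label{app:chain}

Write $\bar z=z/s(z)$. Then
\[
\nabla s=\bar z,\qquad\nabla\varrho_e=(e-\varrho_e\bar z)/s,\qquad\nabla p_e=2e-\bar z,\qquad\langle\nabla\varrho_e,\bar z\rangle=\varrho_e/s^3 .
\]
In particular $1\le\|\nabla p_e\|\le3$. The functions $s,\varrho_e,p_e$ have bounded gradients and Hessians. Hence $H_k\in[0,64]$ does too.

By Lemma~\ref{lm:select}, $U=\sum_{k\le M}\chi_kH_k$ has gradient and Hessian bounded by an absolute constant $C_3$. Set $A=C_3+2$. The other terms of $W$ act on disjoint blocks. Also $0\le\Lambda_k\le\tau_k+1$, $\sum_k(\tau_k+1)\le4M$, and $s\ge s(0)$. This proves (a).

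For (b), we first prove a bound for one block. Suppose that $p_e(z)\le1$ and $\kappa\ge0$, with $\kappa=0$ if $p_e(z)\le0$. Then
\begin{equation}\label{eq:block}
g=\nabla s-16\nabla\varrho_e-\kappa\nabla p_e\quad\text{satisfies}\quad\|g\|\ge2/5 .
\end{equation}
There are three cases.
\begin{itemize}
\item If $s\le2$, then $1-\varrho_e^2\ge s^{-2}$ gives $-\langle g,e\rangle\ge-1+16/s^3\ge1$.
\item If $s>2$ and $\varrho_e<0$, then $\kappa=0$ and $\langle g,\bar z\rangle\ge\|\bar z\|^2\ge3/4$.
\item If $s>2$ and $\varrho_e\ge0$, then $p_e=s(2\varrho_e-1)\le1$ implies $\varrho_e\le3/4$. The part of $g$ orthogonal to $e$ is $1+16\varrho_e/s+\kappa\ge1$ times the corresponding part of $\bar z$. The latter has squared norm at least $3/4-9/16>4/25$.
\end{itemize}

Now let $p_M\le0$. If some $p_j\in[1,\tau_j+1]$, then $\Lambda_j'(p_j)=1$ and $\|\nabla_{z_j}W\|\ge A-1-C_3=1$. Otherwise all the angles $\vartheta_j$ are locally constant, and $U=H_k$ near $x$, where $k$ is the first index with $p_k<1$. Again there are three cases.
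\begin{itemize}
\item Let $s(y)\ge1000$. We have $\langle\nabla\zeta,\bar y\rangle\le0$, and the bracket in $H_k$ is nonnegative. Where $\Gamma'(p_{v_k})\ne0$, we have $\langle\nabla p_{v_k},\bar y\rangle=p_{v_k}/s+1/s^2\le2/s$. Hence $\langle\nabla_yW,\bar y\rangle\ge\|\bar y\|^2-16(s^{-3}+8/s)\ge4/5$.
\item Let $s(y)<1000$ and $p_{v_k}(y)\le1$. Apply~\eqref{eq:block} to $\nabla_yW$, with $\kappa=16\,\Gamma'(p_{v_k}(y))(1+\varrho_{e_k}(z_k))$.
\item Let $s(y)<1000$ and $p_{v_k}(y)>1$. Apply~\eqref{eq:block} to $\nabla_{z_k}W$, with $\kappa=A\,\Gamma(p_k)$.
\end{itemize}
This proves (b). \qed

\section{Proof of Lemma~\ref{lm:link}}\label{app:link}

We may assume $\ell\ge1$, since a completed phase contains a query. Condition on the algorithm's coins and on the whole instance except $v=v_k$ and $b_{a,1},\dots,b_{a,n}$.

\paragraph{Two experiments.} Modify the ideal run so that phase $k$ never ends once it has begun. Stop after $\lfloor\ell\rfloor$ queries of this phase, or when the algorithm stops, or just before the first answer at a time that is not $a$-regular. The transcript records the tuples $(i_t,x_t,u_t,o_t)$. Regularity is determined by the transcript and the conditioned variables before $o_t$ is seen.

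Let $\mathbb P_v$ be the law of this transcript given $v$. Let $\mathbb P_0$ be its law when the term $\chi_kH_k$ is deleted from $f_i^{[k]}$. This is the only term involving $v$, so $\mathbb P_0$ does not depend on $v$.

Let $\mathcal B_v$ be the event that some recorded point of phase $k$ has $p_v(y)>0$. By construction and~\eqref{eq:cap},
\begin{equation}\label{eq:two}
\Pr[\mathcal E_k]\le\E_v\mathbb P_v(\mathcal B_v),\qquad\E_v\mathbb P_0(\mathcal B_v)\le\ell e^{-d_0/8}\le e^{-d/32}.
\end{equation}

\paragraph{The signal is always masked.} Put $\sigma_t=-\langle\nabla(\chi_kH_k)(x_t),u_t\rangle$ in phase $k$, and $\sigma_t=0$ before it. Suppose $\sigma_t\ne0$. A smooth nonnegative function has zero gradient at its zeros, so $\chi_kH_k>0$ at $x_t$. This forces $\|y_t\|<2000\le\tau$, and $p_j>\tau_j$ for all $j<k$.

In particular, $\tilde\vartheta_{a'}=\pi/2$ for all $a'\le a$. By truncation, $\tilde\vartheta_{a+1}=0$. Thus $\tilde\chi_a=1$ and $\theta_a(x_t)\ge1$. The query is therefore a measurement of $(a,i_t)$ with $\lambda_t\ge1$.

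\paragraph{The divergence.} If a query is not a measurement of $(a,i_t)$, its answer is determined by the preceding transcript and the conditioned variables. It is the same in both experiments.

For a measurement, subtract the known terms from the answer and divide by $\delta\tau\lambda_t$. By~\eqref{eq:measure}, the result is
\[
\langle b_{a,i_t},q_t\rangle+\bar\sigma_t\ \text{ under }\mathbb P_v,\qquad\langle b_{a,i_t},q_t\rangle\ \text{ under }\mathbb P_0,\qquad\text{where }\bar\sigma_t=\frac{\sigma_t}{\delta\tau\lambda_t}.
\]
For each $i$, list the answered measurements of $(a,i)$ in time order. Let $\bar\sigma^{(i)}$ be the vector of their signals. Let $\Sigma_i=\mathcal L_i\mathcal L_i^\top$ be the Cholesky factorization of their Gram matrix, and multiply their normalized answers by $\mathcal L_i^{-1}$.

This is the Gram--Schmidt procedure, and it uses no future data. Each new entry measures $b_{a,i}$ along a unit vector orthogonal to all earlier ones. Given the past, the entry is therefore Gaussian with variance one. Its mean is zero under $\mathbb P_0$, and is the corresponding entry of $\mathcal L_i^{-1}\bar\sigma^{(i)}$ under $\mathbb P_v$.

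The conditional law of $(i_t,x_t,u_t)$ given the past is the same in both experiments. The chain rule and $\Sigma_i\succeq I/4$ give
\[
\mathrm{KL}(\mathbb P_v\,\|\,\mathbb P_0)=\frac12\,\E_{\mathbb P_v}\sum_i\|\mathcal L_i^{-1}\bar\sigma^{(i)}\|^2\le\frac2{\delta^2\tau^2}\,\E_{\mathbb P_v}\sum_t\sigma_t^2 .
\]
The points and phases of the queries in a round are determined before its direction is drawn. So Lemma~\ref{lm:chain}(a) bounds the conditional second moment of each $\sigma_t$ by $C$. Stopping can only remove terms from the sum. Since $\ell\le c_1\tau^2d$,
\[
\mathrm{KL}(\mathbb P_v\,\|\,\mathbb P_0)\le C\ell/\tau^2\le Cc_1d .
\]

Apply the data processing inequality to the joint laws of $v$ and the transcript, and to the indicator of $\mathcal B_v$. With~\eqref{eq:two}, this yields
\[
\Pr[\mathcal E_k]\le\frac{Cc_1d+\ln2}{d/32}\le\frac1{40}
\]
for small $c_1$ and large $d$. Averaging over the conditioned variables finishes the proof. \qed

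\section{Proof of Lemma~\ref{lm:descent}}\label{app:descent}

Let $r_k=x_{k+1}-x_k$ and $\varepsilon_k=g_k-\nabla f(x_k)$. Optimality in the proximal step gives
\[
\psi(x_{k+1})+\langle g_k,r_k\rangle+\|r_k\|^2/\alpha\le\psi(x_k).
\]
Smoothness of $f$ and Young's inequality then give
\[
h(x_{k+1})\le h(x_k)-\Big(2\bar L-\frac L2\Big)\|r_k\|^2+\frac1{8\bar L}\|\varepsilon_k\|^2 .
\]
Summing and using the hypothesis, we obtain $\bar L\sum_kS_k\le\Delta+K\nu/(8\bar L)$. The proximal operator is non-expansive, so $\|\mathfrak g_\alpha(x_k)\|\le4\bar L\|r_k\|+\|\varepsilon_k\|$. Therefore
\[
\sum_{k<K}\E\|\mathfrak g_\alpha(x_k)\|^2\le34\bar L^2\sum_{k<K}S_k+2K\nu\le34\bar L\Delta+7K\nu .
\]
Dividing by $K$ proves the lemma. \qed

\end{document}
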